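# On Dynamic Programming for Zero-Sum Stochastic Differential Games: a Counterexample and a Short Proof of a Corrected Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Yao (arXiv:1112.5744) state a dynamic programming principle for zero-sum games with square-integrable controls, coefficients that are Lipschitz in the state, and payoffs given by a doubly reflected BSDE with separated continuous obstacles. Their stopping times take rational values or the terminal value, and may depend arbitrarily on the play. We show that one of their two inequalities is false, even for compact control sets. We give a short proof of the other, replacing its Hölder hypothesis by continuity in the responding player's control. We then prove both inequalities, for the same stopping times and with no continuity in the controls, when strategies may remember the past and obey a fixed linear growth bound. Examples show that neither change suffices alone. The main tool is a measure isomorphism from the whole Brownian past onto one of its non-null events.

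**Keywords:** zero-sum stochastic differential games, Elliott–Kalton strategies, dynamic programming principle, doubly reflected BSDEs, measure isomorphism.

**Contents.** 1. Introduction. 2. Stochastic Differential Games with Square-Integrable Controls. 3. Conditioning and Pasting. 4. Proofs.

## 1 Introduction

In this paper we revisit the dynamic programming principle of Bayraktar and Yao [2, Theorem 2.1]. That theorem cannot be proved as stated, because half of it is false. We prove the other half under weaker hypotheses, and we prove the whole statement after correcting the class of strategies.

Fleming and Souganidis [12] obtained dynamic programming for compact control sets and deterministic times, using time discretization and uniqueness of viscosity solutions. Buckdahn and Li [4] gave a probabilistic proof and extended it in [5] to doubly reflected backward stochastic differential equations (DRBSDEs). Their controls may depend on the Brownian path before the game starts, and a Cameron–Martin argument shows that the value is deterministic. Control sets remain compact in these works and in the recent paper [6]. Krylov [16] allowed arbitrary control-dependent stopping times for uniformly nondegenerate games with bounded coefficients, by approximating the Isaacs equation. For unbounded controls, the later paper [3] proves a weak principle at exit times for non-reflected BSDEs. It assumes moments of order greater than two and a control-neutralizing condition.

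In the game of [2], players I and II choose square-integrable controls $\mu$ and $\nu$, and the state solves
$$X_s=x+\int_t^s b(r,X_r,\mu_r,\nu_r)\,dr+\int_t^s\sigma(r,X_r,\mu_r,\nu_r)\,dB_r. \tag{1.1}$$
If play ends at time $\tau$ with payment $\xi$, player I receives $Y_t^{t,x,\mu,\nu}(\tau,\xi)$, the initial value of a DRBSDE. Let $w$ be the value when player II responds with strategies $\beta$ from a given class. The principle in question is
$$w(t,x)=\inf_\beta\,\sup_\mu\,Y_t^{t,x,\mu,\beta\langle\mu\rangle}\Big(\tau_{\mu,\beta},\,w\big(\tau_{\mu,\beta},X^{t,x,\mu,\beta\langle\mu\rangle}_{\tau_{\mu,\beta}}\big)\Big), \tag{1.2}$$
where $\{\tau_{\mu,\beta}\}$ is any family of stopping times with values in $\mathbb Q_{t,T}=([t,T)\cap\mathbb Q)\cup\{T\}$.

The strategies of [2] have the form $\beta\langle\mu\rangle_r=\beta(r,\omega,\mu_r)$, so they see neither the state nor the earlier actions of player I. For these, [2] asserts "$\le$" in (1.2). For a more regular subclass it asserts "$\le$" and, under a Hölder condition $(\mathbf V_\lambda)$, also "$\ge$". Under the standing assumptions of [2], we prove the following.

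- Both assertions "$\le$" are false (Proposition 2.1).
- The assertion "$\ge$" holds, and needs only continuity of the coefficients in player II's control (Theorem 2.1).
- Equality holds for non-anticipative strategies obeying a fixed linear growth bound (Theorem 2.2). The probability spaces, controls, coefficients and stopping times remain those of [2].

The proofs rest on three observations.

i) *A guarantee on a non-null event is a guarantee everywhere.* A non-null event of the past, with its conditional law, is isomorphic to the whole past. Pulling a strategy back by this isomorphism makes a guarantee on that event almost sure. This replaces the shifted equations and path-space covering of [2], as well as the Cameron–Martin argument of [3, 4, 5]. We take the enlarged information and the essential suprema from [4]. Cosso and Pham [7] also reparametrize the past, in order to prove law invariance in McKean–Vlasov games.

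ii) *One linear inequality gives all the DRBSDE estimates.* We stop when a solution meets an obstacle, and linearize. This replaces the Hölder estimates in the controls used in [2]. The idea comes from the Dynkin-game interpretation [8] and the linearization in [11]. An estimate of the same kind appears in [9].

iii) *Player II need not know $\tau_{\mu,\beta}$.* When this time does not anticipate $\mu$, a single switch of strategy proves "$\le$". In general, player II reconsiders at the ticks of a clock that runs faster when the state or the control is large. The tick at which to switch is chosen by a discrete form of the martingale method for controller-and-stopper games [14]; see also [1].

Beyond textbook measure theory and stochastic calculus, we use only existence for DRBSDEs and the isomorphism theorem for measures. No result of [2] is used.

The paper is organized as follows. The rest of this section contains notation and the DRBSDE estimates. Section 2 sets up the game and states the results. Section 3 states the tools for conditioning and pasting. All proofs are in Section 4.

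### 1.1 Notation and Preliminaries

Fix $T>0$. For $0\le o\le s\le T$, let $\Omega^{o,s}$ be the space of continuous paths $[o,s]\to\mathbb R^d$ that start at $0$, with the uniform norm and Wiener measure. Put $\Omega^o=\Omega^{o,T}$. Splitting a path into its past and its later increments identifies $\Omega^o$ with the product probability space $\Omega^{o,s}\times\Omega^s$.

A game starting at $t$ is played on $\Omega^t$. In the proofs we also play it on $\Omega^o$, for an *origin* $o\le t$. We write $P$, $E$, $B$ and $(\mathcal F_r)$ for the measure, expectation, canonical process and completed filtration of the space in use, and set
$$\|\xi\|_{p,\zeta}=E\big[|\xi|^p\,\big|\,\mathcal F_\zeta\big]^{1/p}.$$
Relations between random variables hold a.s., and relations between controls hold $dr\times dP$-a.e.

For progressive processes $\mu,\mu'$ on $[t,T]$ and a stopping time $\theta$, the process $\mu\oplus_\theta\mu'$ equals $\mu$ before $\theta$ and $\mu'$ from $\theta$ on. The time of first disagreement is the stopping time
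$$\mathsf d(\mu,\mu')=\sup\{s\in[t,T]:\ \mu_r=\mu'_r\text{ for a.e. }r\in[t,s]\}.$$

### 1.2 Doubly Reflected Backward Stochastic Differential Equations

Fix $q\in(1,2]$ and $\gamma>0$. Let $g(r,y,z)$ be progressive and $\gamma$-Lipschitz in $(y,z)$, with $E\int|g(r,0,0)|^qdr<\infty$. Let $\underline L<\overline L$ be continuous adapted processes whose uniform norms are in $L^q$. Given stopping times $\zeta\le\tau$ and an $\mathcal F_\tau$-measurable $\xi\in[\underline L_\tau,\overline L_\tau]$, the DRBSDE on $[\zeta,\tau]$ is
$$\begin{gathered}dY=-g(r,Y,Z)\,dr-d\underline K+d\overline K+Z\,dB,\qquad Y_\tau=\xi,\\ \underline L\le Y\le\overline L,\qquad (Y-\underline L)\,d\underline K=(\overline L-Y)\,d\overline K=0.\end{gathered} \tag{1.3}$$
Here $\underline K,\overline K$ are continuous, adapted and increasing, and $Z$ is progressive with $\int|Z|^2dr<\infty$ a.s. We need no moments of $Z$, $\underline K$ or $\overline K$.

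Under these assumptions a solution exists on the full time interval, by [13, Theorem 3.7] for $q=2$ and [10, Theorem 4.1] for $q<2$.

**Lemma 1.1.** *Let $D$ be a continuous adapted process on a stochastic interval $[\zeta,\rho]$, with $\sup|D|\in L^q$. Suppose that*
$$dD=-\alpha\,dr+dK+Z\,dB,\qquad \alpha\le\varphi+\gamma(|D|+|Z|),$$
*where $K$ is increasing and $\varphi\ge0$. Then there are progressive processes $a,e$, bounded by $\gamma$, such that the solution of $d\Gamma=\Gamma(a\,dr+e\,dB)$, $\Gamma_\zeta=1$, satisfies*
$$D_\zeta\le E\Big[\Gamma_\rho D_\rho+\int_\zeta^\rho\Gamma_r\varphi_r\,dr\,\Big|\,\mathcal F_\zeta\Big].$$

**Proposition 1.1.** *Consider two solutions of (1.3) on $[\zeta,\tau]$, the second with primed data. Let $(\hat Y,\hat Z)$ be either $(Y,Z)$ or $(Y',Z')$. Then, with $c=c(T,q,\gamma)$,*
$$Y_\zeta-Y'_\zeta\le c\,\Big\|(\xi-\xi')^++\sup_{[\zeta,\tau]}\big(|\underline L-\underline L'|+|\overline L-\overline L'|\big)+\int_\zeta^\tau|g-g'|(r,\hat Y_r,\hat Z_r)\,dr\Big\|_{q,\zeta}.$$

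In particular $Y$ is unique. Stopping the obstacles at $\tau$ and setting $g=0$ after $\tau$ therefore gives existence on $[\zeta,\tau]$.

Solutions are also *local*: if two sets of data, including the end points, agree on an event $A\in\mathcal F_\zeta$, then the initial values agree on $A$. To see this, set both end points equal to $T$ off $A$ and apply Proposition 1.1.

## 2 Stochastic Differential Games with Square-Integrable Controls

Let $\mathbb U,\mathbb V$ be separable metric spaces, and let $[u]$, $[v]$ denote distances to fixed base points. Fix nonempty subsets $\mathbb U_0,\mathbb V_0$, points $u_*\in\mathbb U_0$ and $v_*\in\mathbb V_0$, and a constant $\kappa\ge[u_*]\vee[v_*]$.

**Definition 2.1.** $\mathcal U^{o,t}$ is the set of progressive $\mathbb U$-valued processes $\mu$ on $[t,T]\times\Omega^o$ with $\mu\in\mathbb U_0$ a.e. and $E\int_t^T[\mu_r]^2dr<\infty$. The set $\mathcal V^{o,t}$ is defined likewise. We write $\mathcal U^t=\mathcal U^{t,t}$ and $\mathcal V^t=\mathcal V^{t,t}$.

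The paper [2] uses the uncompleted filtration, which gives the same controls up to null sets. Indeed, by Lusin's theorem a control takes its values a.e. in a $\sigma$-compact set. That set is standard Borel, so the usual modification of real-valued processes applies.

**Standing assumptions.** The state space is $\mathbb R^k$. The functions $b,\sigma$ of $(r,x,u,v)$ and $f$ of $(r,x,y,z,u,v)$ are Borel, and are $\gamma$-Lipschitz in $x$ and in $(x,y,z)$ respectively. They satisfy
$$(|b|+|\sigma|)(r,0,u,v)\le\gamma(1+[u]+[v]),\qquad |f(r,0,0,0,u,v)|\le\gamma\big(1+[u]^{2/q}+[v]^{2/q}\big). \tag{2.1}$$
The obstacles $\underline l<\overline l$ are continuous on $[0,T]\times\mathbb R^k$. They and the terminal function $h$ are $\gamma$-Lipschitz in $x$, and $\underline l(T,\cdot)\le h\le\overline l(T,\cdot)$.

These assumptions cover those of [2]. There $f,h,\underline l,\overline l$ are $2/q$-Hölder in $x$, which means Lipschitz if $q=2$ and constant in $x$ if $q<2$.

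Below, $c$ denotes a constant depending only on $T,q,\gamma,\kappa$ and the bounds of $\underline l(\cdot,0)$ and $\overline l(\cdot,0)$.

### 2.1 Continuous Dependence Results

For $\Theta=(t,x,\mu,\nu)$, let $X=X^\Theta$ solve (1.1), and let $X'=X^{\Theta'}$. For stopping times $t\vee t'\le\zeta\le\theta$, the standard SDE estimates are
$$\big\|\sup_{[\zeta,\theta]}|X-X'|\big\|_{2,\zeta}^2\le c|X_\zeta-X'_\zeta|^2+cE\Big[\int_\zeta^\theta\big|(b,\sigma)(r,X_r,\mu_r,\nu_r)-(b,\sigma)(r,X_r,\mu'_r,\nu'_r)\big|^2dr\,\Big|\,\mathcal F_\zeta\Big], \tag{2.2}$$
$$\big\|\sup_{[\zeta,\theta]}|X-X_\zeta|\big\|_{2,\zeta}^2\le cE\Big[\int_\zeta^\theta\big(1+|X_\zeta|^2+[\mu_r]^2+[\nu_r]^2\big)dr\,\Big|\,\mathcal F_\zeta\Big]. \tag{2.3}$$
By (2.2), two states started from the same $(t,x)$ agree until their controls first disagree.

Let $Y^\Theta(\tau,\xi)$ solve (1.3) on $[t,\tau]$, with generator $f(r,X_r,y,z,\mu_r,\nu_r)$ and obstacles $\underline l(r,X_r)$, $\overline l(r,X_r)$. Put $Y^\Theta=Y^\Theta(T,h(X_T))$. For $t\le\zeta\le\theta\le\tau$, Proposition 1.1 gives
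$$Y^\Theta_\zeta(\tau,\xi)=Y^\Theta_\zeta\big(\theta,Y^\Theta_\theta(\tau,\xi)\big), \tag{2.4}$$
$$Y^\Theta_\zeta(\tau,\xi)-Y^\Theta_\zeta(\tau,\xi')\le c\,\|(\xi-\xi')^+\|_{q,\zeta}. \tag{2.5}$$
Thus $Y^\Theta_\zeta(\tau,\cdot)$ is monotone. It is also continuous under a.s. convergence, because terminal values lie between the obstacles.

**Lemma 2.1.**

*(1) If the controls of $\Theta$ and $\Theta'$ agree after $\zeta\ge t\vee t'$ on an event $A\in\mathcal F_\zeta$, then $|Y^\Theta_\zeta-Y^{\Theta'}_\zeta|\le c|X^\Theta_\zeta-X^{\Theta'}_\zeta|$ on $A$.*

*(2) Let $b,\sigma,f$ be continuous in $v$. If $\nu^n\to\nu$ in measure and $\{[\nu^n]^2\}$ is uniformly integrable for $dr\times dP$, then $Y_t^{t,x,\mu,\nu^n}\to Y_t^{t,x,\mu,\nu}$ in $L^q$.*

*(3) Let $\nu=\nu'$ outside $[\zeta,\theta)$ and $[\nu]\vee[\nu']\le\kappa(1+[\mu])$. If*
$$\big(1+|X_\zeta^{t,x,\mu,\nu}|\big)^2\int_\zeta^\theta(1+[\mu_r]^2)\,dr\le\varepsilon^2\le1,$$
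*then $Y_\zeta^{t,x,\mu,\nu}\le Y_\zeta^{t,x,\mu,\nu'}+c\varepsilon$.*

### 2.2 The Value Functions and the Dynamic Programming Principle

We first recall the strategies of [2].

**Definition 2.2.** $\mathfrak B^t$ consists of the maps $\beta:[t,T]\times\Omega^t\times\mathbb U\to\mathbb V$ that are measurable for the product of the uncompleted progressive $\sigma$-field and the Borel $\sigma$-field, and that satisfy, for a.e. $(r,\omega)$,
$$\beta(r,\omega,\mathbb U_0)\subset\mathbb V_0,\qquad[\beta(r,\omega,u)]\le\Psi_r(\omega)+C[u]\quad\text{for all }u.$$
The constant $C$ and the nonnegative process $\Psi\in L^2(dr\times dP)$ may depend on $\beta$. We put $\beta\langle\mu\rangle_r=\beta(r,\cdot,\mu_r)$.

Such a $\beta$ belongs to $\widehat{\mathfrak B}^t$ if for every $\varepsilon>0$ there are $\delta>0$ and a closed set $F$ with $P(F)>1-\varepsilon$ such that
$$\sup_{r,u}\operatorname{dist}\big(\beta(r,\omega,u),\beta(r,\omega',u)\big)<\varepsilon\quad\text{whenever }\omega,\omega'\in F,\ \|\omega-\omega'\|<\delta.$$

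The corrected class is as follows.

**Definition 2.3.** $\mathfrak B_\kappa^{o,t}$ consists of the maps $\beta\langle\cdot\rangle:\mathcal U^{o,t}\to\mathcal V^{o,t}$ such that, for all $\mu,\mu'$,
$$\mathsf d(\beta\langle\mu\rangle,\beta\langle\mu'\rangle)\ge\mathsf d(\mu,\mu'), \tag{2.6}$$
$$[\beta\langle\mu\rangle]\le\kappa(1+[\mu]). \tag{2.7}$$
We write $\mathfrak B^t_\kappa=\mathfrak B_\kappa^{t,t}$.

Condition (2.6) says that controls agreeing up to a stopping time receive responses agreeing up to that time. This is the Elliott–Kalton property as formulated in [2, 5], and members of $\mathfrak B^t$ have it. If $\mathbb V_0$ is bounded and $\kappa$ is large, (2.7) is no restriction.

The *value* of a class of strategies on $\Omega^t$ is
$$\inf_\beta\ \sup_{\mu\in\mathcal U^t}Y_t^{t,x,\mu,\beta\langle\mu\rangle}.$$
Denote the values of $\mathfrak B^t$, $\widehat{\mathfrak B}^t$ and $\mathfrak B_\kappa^t$ by $w_1(t,x)$, $\widehat w_1(t,x)$ and $W_1(t,x)$. The last one may depend on $\kappa$. Each value lies between the obstacles and is Lipschitz in $x$ by Lemma 2.1 (1), so (1.2) makes sense for it.

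**Proposition 2.1.** *In each of the following settings there are data, satisfying the standing assumptions and $(\mathbf V_{1/2})$ of [2], for which "$\le$" in (1.2) fails at a deterministic time:*

*(1) both classes $\mathfrak B^t$ and $\widehat{\mathfrak B}^t$, with compact control sets;*

*(2) the class of all maps $\mathcal U^t\to\mathcal V^t$ satisfying (2.6) and $[\beta\langle\mu\rangle]\le\Psi+C[\mu]$, where $\Psi\in L^2$ and $C$ may depend on $\beta$.*

**Remark 2.1.** The error in [2] is in part 1) of the proof of its Theorem 2.1. The pasted strategy $\beta^m$ is built from events that depend on $\mu$, but is held fixed when the supremum over $\mu$ is taken.

The remaining assertion of [2] is true. Its hypothesis $(\mathbf V_\lambda)$ implies the continuity assumed here.

**Theorem 2.1.** *Suppose that $b,\sigma,f$ are continuous in $v$. For every $(t,x)$ and every family $\{\tau_{\mu,\beta}\}$ of $\mathbb Q_{t,T}$-valued stopping times,*
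$$\widehat w_1(t,x)\ge\inf_{\beta\in\widehat{\mathfrak B}^t}\sup_{\mu\in\mathcal U^t}Y_t^{t,x,\mu,\beta\langle\mu\rangle}\Big(\tau_{\mu,\beta},\widehat w_1\big(\tau_{\mu,\beta},X_{\tau_{\mu,\beta}}^{t,x,\mu,\beta\langle\mu\rangle}\big)\Big).$$

For the corrected class, the standing assumptions alone give the full principle.

**Theorem 2.2.** *For every $(t,x)$ and every family $\{\tau_{\mu,\beta}\}$ of $\mathbb Q_{t,T}$-valued stopping times,*
$$W_1(t,x)=\inf_{\beta\in\mathfrak B_\kappa^t}\sup_{\mu\in\mathcal U^t}Y_t^{t,x,\mu,\beta\langle\mu\rangle}\Big(\tau_{\mu,\beta},W_1\big(\tau_{\mu,\beta},X_{\tau_{\mu,\beta}}^{t,x,\mu,\beta\langle\mu\rangle}\big)\Big).$$

**Remark 2.2.** Exchange the players and replace $(h,\underline l,\overline l,f)$ by
$$\big(-h,\ -\overline l,\ -\underline l,\ -f(r,x,-y,-z,u,v)\big).$$
This changes $Y$ into $-Y$. All three results therefore carry over to the $\sup\inf$ values in which player I uses strategies, called $w_2$ and $\widehat w_2$ in [2]. The inequalities are reversed, and Theorem 2.1 then assumes continuity in $u$.

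## 3 Conditioning and Pasting

### 3.1 Transport of the Past

Let $o,o'<s$, and let $A\subset\Omega^{o,s}$ be a Borel set of positive measure. Any two standard Borel spaces with atomless probability measures are Borel isomorphic by a measure-preserving map [15, Theorem 17.41]. Hence there is a Borel isomorphism $\phi:\Omega^{o',s}\to A$ that carries Wiener measure to Wiener measure conditioned on $A$. We call
$$\Phi:\Omega^{o'}\to A\times\Omega^s,\qquad\Phi(\eta,\tilde\omega)=(\phi(\eta),\tilde\omega),$$
a *transport onto $A$*.

**Lemma 3.1.** *If $(\mu,\nu)\in\mathcal U^{o,s}\times\mathcal V^{o,s}$, then $(\mu\circ\Phi,\nu\circ\Phi)\in\mathcal U^{o',s}\times\mathcal V^{o',s}$ and*
$$Y_s^{s,y,\mu\circ\Phi,\nu\circ\Phi}=Y_s^{s,y,\mu,\nu}\circ\Phi.$$
*Also, controls on $\Omega^s$ have the same payoff when regarded as controls on $\Omega^o$.*

Say that $\beta\in\mathfrak B_\kappa^{o,t}$ *guarantees* the constant $a$ from $(t,x)$ if $Y_t^{t,x,\mu,\beta\langle\mu\rangle}\le a$ a.s. for each $\mu\in\mathcal U^{o,t}$. Let $W^o(t,x)$ be the infimum of the constants that can be guaranteed. This function is deterministic by definition. It lies between the obstacles, is $c$-Lipschitz in $x$, and satisfies $W^t(t,x)=W_1(t,x)$.

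**Proposition 3.1.** *Let $o\le s$ and $y\in\mathbb R^k$, and put*
$$I(\beta)=\operatorname*{ess\,sup}_{m\in\mathcal U^{o,s}}Y_s^{s,y,m,\beta\langle m\rangle}.$$

*(1) For $\beta\in\mathfrak B_\kappa^{o,s}$ we have $I(\beta)\ge W^o(s,y)$. Moreover, $W^o(s,y)$ is the same for all $o<s$.*

*(2) If $b,\sigma,f$ are continuous in $v$ and $\beta\in\widehat{\mathfrak B}^o$, then $I(\beta)\ge\widehat w_1(s,y)$.*

### 3.2 Pasting of Controls

Consider $\mathcal F_\theta$-measurable variables $\xi(\mu,\theta)$, indexed by $\mu\in\mathcal U^{o,t}$ and by stopping times $\theta\in[t,T]$. Call this family *local* if $\xi(\mu,\theta)=\xi(\mu',\theta')$ on every event $A\in\mathcal F_\theta$ on which $\theta=\theta'$ and $\mathsf d(\mu,\mu')=T$. Define
$$\xi^*(\mu,\theta)=\operatorname*{ess\,sup}_{m\in\mathcal U^{o,t}}\xi(\mu\oplus_\theta m,\theta)\ \ge\ \xi(\mu,\theta).$$

**Lemma 3.2.** *Let $\xi$ be local.*

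*(1) There are controls $\mu^n=\mu\oplus_\theta m^n$ with $\xi(\mu^n,\theta)\uparrow\xi^*(\mu,\theta)$.*

*(2) $\xi^*(\mu,\theta)=\xi^*(\mu',\theta')$ on $\{\theta=\theta'\le\mathsf d(\mu,\mu')\}$.*

## 4 Proofs

### 4.1 Proofs of the Estimates in Sections 1 and 2

**Proof of Lemma 1.1.** Take $a=\gamma\operatorname{sgn}D$ and $e=\gamma Z/|Z|$, with $0/0=0$. The finite variation part of $d(\Gamma D)$ is
$$\Gamma\big(\gamma|D|+\gamma|Z|-\alpha\big)dr+\Gamma\,dK\ \ge\ -\Gamma\varphi\,dr.$$
Localize the martingale part and take conditional expectations. Since $\sup\Gamma$ has all moments, $\sup|\Gamma D|$ is integrable, and dominated convergence removes the localization. ∎

**Proof of Proposition 1.1.** Let
$$\rho=\inf\{r\ge\zeta:\ Y_r=\underline L_r\text{ or }Y'_r=\overline L'_r\}\wedge\tau. \tag{4.1}$$
On $[\zeta,\rho]$ the processes $\underline K$ and $\overline K'$ are constant. So Lemma 1.1 applies to $D=Y-Y'$, with $\varphi=|g-g'|(r,\hat Y,\hat Z)$.

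By (4.1), $D_\rho$ is at most one of $\underline L_\rho-\underline L'_\rho$, $\overline L_\rho-\overline L'_\rho$ and $\xi-\xi'$. Conclude by Hölder's inequality and the bound $\|\sup\Gamma\|_{q/(q-1),\zeta}\le c$. ∎

**Proof of Lemma 2.1.** (1) Combine Proposition 1.1 with (2.2).

(2) Let $X,Y,Z$ correspond to $\nu$, and $X^n,Y^n$ to $\nu^n$. By (2.1), (2.2) and Vitali's theorem, $\sup|X^n-X|\to0$ in $L^2$.

Put $\theta_N=\inf\{s:\int_t^s|Z|^2dr\ge N\}\wedge T$. On $[t,\theta_N]$ the functions
$$|f(r,X,Y,Z,\mu,\nu^n)-f(r,X,Y,Z,\mu,\nu)|^q$$
tend to zero in measure. They are uniformly integrable there, being bounded by $c(1+|X|^2+|Z|^2+[\mu]^2+[\nu]^2+[\nu^n]^2)$.

With $\Delta=\sup_r(\overline l-\underline l)(r,X_r)\in L^2$, we also have
$$|Y^n_{\theta_N}-Y_{\theta_N}|\le\gamma\sup|X^n-X|+\mathbf 1_{\{\theta_N<T\}}\Delta.$$
Apply Proposition 1.1 on $[t,\theta_N]$ in both directions, each time evaluating the generators along $(Y,Z)$. This gives
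$$\limsup_nE|Y^n_t-Y_t|^q\le cE\big[\mathbf 1_{\{\theta_N<T\}}\Delta^q\big].$$
Let $N\to\infty$.

(3) Use primes for the objects belonging to $\nu'$, and put $H=1+|X_\zeta|$. We have $X_\zeta=X'_\zeta$, so (2.3) gives
$$\big\|\sup_{[\zeta,\theta]}\big(|X-X_\zeta|+|X'-X_\zeta|\big)\big\|_{2,\zeta}\le c\varepsilon.$$
Define $\rho$ by (4.1) with $\tau=\theta$. Then $Y_\rho-Y'_\rho\le c|X_\rho-X'_\rho|$. This follows from part (1) where $\rho=\theta$, and from the Lipschitz property of the obstacles elsewhere.

Apply Lemma 1.1 to $D=Y$ on $[\zeta,\rho]$, with $\varphi=c(1+|X|)(1+[\mu]^2)$. Since $\rho-\zeta\le\varepsilon^2/H^2$,
$$\|\Gamma_\rho-1\|_{2,\zeta}\le c\varepsilon/H,\qquad\|Y_\rho\|_{2,\zeta}\le cH,\qquad\Big\|\int_\zeta^\rho\varphi\,dr\Big\|_{2,\zeta}\le c\varepsilon.$$
Hence $Y_\zeta\le E[Y_\rho|\mathcal F_\zeta]+c\varepsilon$. The same argument with $D=-Y'$ gives $Y'_\zeta\ge E[Y'_\rho|\mathcal F_\zeta]-c\varepsilon$. Subtract the two inequalities. ∎

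### 4.2 Proofs of Section 3

**Proof of Lemma 3.1.** The law of $\Phi$ has a bounded density with respect to Wiener measure. The map $\Phi$ respects the filtrations from time $s$ on, and leaves the Brownian increments after $s$ unchanged. Composition with $\Phi$ therefore preserves admissibility of controls.

It also commutes with Itô integration after $s$. This is clear for simple integrands, and follows in general by approximation in probability. So the composed solutions of (1.1) and (1.3) solve the equations with the composed controls, and uniqueness gives the formula. The same argument applies to the projection $\Omega^o\to\Omega^s$. ∎

**Proof of Proposition 3.1.** The cases $o=s$ and $s=T$ follow from the definitions, so let $o<s<T$. Let $a$ be any number with $P(I(\beta)\le a)>0$. Up to a null set this event is $A\times\Omega^s$, with $A$ Borel. It suffices to show that the value in question is at most $a$.

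(1) Let $o'<s$, and let $\Phi$ be a transport from $\Omega^{o'}$ onto $A$. For $m\in\mathcal U^{o',s}$, let $\overline m\in\mathcal U^{o,s}$ equal $m\circ\Phi^{-1}$ on $A\times\Omega^s$ and $u_*$ elsewhere. Put
$$\beta'\langle m\rangle=\beta\langle\overline m\rangle\circ\Phi.$$
Since $\overline m\circ\Phi=m$, composing (2.6) and (2.7) with $\Phi$ shows that $\beta'\in\mathfrak B_\kappa^{o',s}$. By Lemma 3.1, $\beta'$ guarantees $a$.

Thus $I(\beta)\ge W^{o'}(s,y)$ for every $o'<s$, including $o'=o$. As $\beta$ is arbitrary, this also gives $W^o(s,y)\ge W^{o'}(s,y)$. Equality follows by symmetry.

(2) For a past $\eta\in\Omega^{o,s}$, let $\beta^\eta$ and $\Psi^\eta$ be the sections of $\beta$ and $\Psi$ at $\eta$, restricted to times in $[s,T]$. Take $F_n,\delta_n$ from Definition 2.2 for $\varepsilon=2^{-n}$. Let $p_n(\eta)$ be the Wiener measure of $\{\tilde\omega:(\eta,\tilde\omega)\notin F_n\}$.

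Since $E\sum_np_n<\infty$, we have $p_n(\eta)\to0$ for a.e. $\eta$. Sections of closed sets are closed, so Fubini's theorem gives $\beta^\eta\in\widehat{\mathfrak B}^s$ and $\Psi^\eta\in L^2$ for a.e. $\eta$. Remove the exceptional null sets from $A$.

The map $\Lambda(\eta)=\big(\eta,\Psi^\eta,(p_n(\eta))_n\big)$ is Borel from $A$ into the separable metric space
$$\Omega^{o,s}\times L^2([s,T]\times\Omega^s)\times[0,1]^{\mathbb N}.$$
Choose $\eta_0\in A$ with $\Lambda(\eta_0)$ in the support of the law of $\Lambda$ on $A$. Then each set
$$A_j=\{\eta\in A:\operatorname{dist}(\Lambda(\eta),\Lambda(\eta_0))<1/j\}$$
has positive measure. Let $\Phi_j$ be a transport from $\Omega^o$ onto $A_j$.

Fix $m\in\mathcal U^s$, and put $\nu=\beta^{\eta_0}\langle m\rangle$ and $\nu^j=\beta\langle m\rangle\circ\Phi_j$. Since $m\circ\Phi_j=m$, Lemma 3.1 gives $Y_s^{s,y,m,\nu^j}\le a$.

For fixed $n$ and large $j$, every $\eta\in A_j$ is within $\delta_n$ of $\eta_0$. Then $\operatorname{dist}(\nu^j_r,\nu_r)<2^{-n}$ for all $r$, outside an event of probability at most $p_n(\eta_0)+\sup_{A_j}p_n$. This bound tends to $2p_n(\eta_0)$ as $j\to\infty$. Since $p_n(\eta_0)\to0$, we get $\nu^j\to\nu$ in measure.

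Also $[\nu^j]\le\Psi\circ\Phi_j+C[m]$, and $\Psi\circ\Phi_j\to\Psi^{\eta_0}$ in $L^2$. So $\{[\nu^j]^2\}$ is uniformly integrable, and Lemma 2.1 (2) yields $Y_s^{s,y,m,\nu}\le a$. As $\eta_0$ does not depend on $m$, we conclude that $\widehat w_1(s,y)\le a$. ∎

**Proof of Lemma 3.2.** (1) Given $m^1,m^2$, put
$$A=\{\xi(\mu\oplus_\theta m^1,\theta)\ge\xi(\mu\oplus_\theta m^2,\theta)\}\in\mathcal F_\theta.$$
After $\theta$, use $m^1$ on $A$ and $m^2$ off $A$. By locality, this control attains the maximum of the two variables. The family is thus directed upward, so its essential supremum is an increasing limit.

(2) The stated event belongs to $\mathcal F_\theta$. On it, $\mu\oplus_\theta m=\mu'\oplus_{\theta'}m$ for every $m$. Apply locality. ∎

### 4.3 Proof of the Dynamic Programming Principle

Fix $o\le t$, $x$ and a strategy $\beta$ satisfying (2.6). A superscript $\mu$ will stand for $(t,x,\mu,\beta\langle\mu\rangle)$. We shall use repeatedly that
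$$X^{\mu'}=X^\mu\text{ on }[t,\mathsf d(\mu,\mu')],\qquad Y_\zeta^{\mu\oplus_\theta m}(\theta,\cdot)=Y_\zeta^\mu(\theta,\cdot). \tag{4.2}$$

**Proof of Theorem 2.1.** We treat two cases together:

- $o=t$, $\beta\in\widehat{\mathfrak B}^t$ and $w=\widehat w_1$, with coefficients continuous in $v$;
- $o\le t$, $\beta\in\mathfrak B_\kappa^{o,t}$ and $w=W^o$.

We show that, for every $\mu$ and every $\mathbb Q_{t,T}$-valued stopping time $\tau$,
$$Y_t^\mu\big(\tau,w(\tau,X^\mu_\tau)\big)\le\operatorname*{ess\,sup}_{\mu'}Y_t^{\mu'}. \tag{4.3}$$

The family $\xi(\mu,\theta)=Y^\mu_\theta$ is local, by (2.6), (4.2) and Lemma 2.1 (1).

Fix $s\in\mathbb Q_{t,T}$ and $y\in\mathbb Q^k$. For $m\in\mathcal U^{o,s}$, let $\beta'\langle m\rangle$ be the restriction of $\beta\langle\mu\oplus_sm\rangle$ to $[s,T]$. In the first case this is $\beta(r,\cdot,m_r)$, and in the second $\beta'\in\mathfrak B_\kappa^{o,s}$. Proposition 3.1 and Lemma 2.1 (1) give
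$$w(s,y)\le\operatorname*{ess\,sup}_mY_s^{s,y,m,\beta'\langle m\rangle}\le\xi^*(\mu,s)+c|X^\mu_s-y|.$$
Outside one null set this holds for all such $(s,y)$. Letting $y\to X_s^\mu$ and using Lemma 3.2 (2), we get $w(\tau,X^\mu_\tau)\le\xi^*(\mu,\tau)$.

Choose $\mu^n=\mu\oplus_\tau m^n$ with $Y_\tau^{\mu^n}\uparrow\xi^*(\mu,\tau)$. By (2.5), (4.2) and (2.4),
$$Y_t^\mu\big(\tau,w(\tau,X_\tau^\mu)\big)\le\lim_nY_t^\mu\big(\tau,Y_\tau^{\mu^n}\big)=\lim_nY_t^{\mu^n}.$$
This proves (4.3).

In the first case both sides of (4.3) are constants. Put $\tau=\tau_{\mu,\beta}$, take the supremum over $\mu$, and then take the infimum over $\beta$. ∎

**Proof of Theorem 2.2.** Let $\beta\in\mathfrak B_\kappa^{o,t}$, and let $\{\tau_\mu\}$ be any family of $\mathbb Q_{t,T}$-valued stopping times. Steps a)–c) prove
$$W^o(t,x)\le\operatorname*{ess\,sup}_\mu Y_t^\mu\big(\tau_\mu,W^o(\tau_\mu,X^\mu_{\tau_\mu})\big). \tag{4.4}$$
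Step d) shows that $W^o=W_1$.

**a) Switching strategies.** Fix $\varepsilon\in(0,1]$ and enumerate the pairs $j=(s,y)\in\mathbb Q_{t,T}\times\mathbb Q^k$. For each $j$, choose $\beta_j\in\mathfrak B_\kappa^{o,s}$ guaranteeing $W^o(s,y)+\varepsilon$ from $(s,y)$. Regard it as a member of $\mathfrak B_\kappa^{o,t}$ by playing $v_*$ before $s$. Define
$$\xi_j(\mu,\theta)=Y_\theta^{t,x,\mu,\,\beta\langle\mu\rangle\oplus_\theta\beta_j\langle\mu\rangle},\qquad S(\mu,\theta)=\inf_j\xi_j^*(\mu,\theta).$$
Thus $S$ is the best bound that player II can secure by leaving $\beta$ for some $\beta_j$ at time $\theta$.

Each $\xi_j$ is local. Hence $S$ has the property in Lemma 3.2 (2). It also lies between the obstacles at $(\theta,X^\mu_\theta)$. By Lemma 2.1 (1), for $j=(s,y)$,
$$\xi_j(\mu,\theta)\le W^o(s,y)+\varepsilon+c|X_s^\mu-y|\quad\text{on }\{\theta=s\}. \tag{4.5}$$

Call a family of stopping times $\{\rho^\mu\}$ *non-anticipative* if $\rho^\mu=\rho^{\mu'}$ on $\{\rho^\mu\le\mathsf d(\mu,\mu')\}$. Given such a family, let $j^\mu$ be the first index with $\xi_j^*(\mu,\rho^\mu)\le S(\mu,\rho^\mu)+\varepsilon$. This index is $\mathcal F_{\rho^\mu}$-measurable. Put
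$$\beta^*\langle\mu\rangle=\beta\langle\mu\rangle\oplus_{\rho^\mu}\beta_{j^\mu}\langle\mu\rangle.$$

This map satisfies (2.7). On $\{\rho^\mu\wedge\rho^{\mu'}\le\mathsf d(\mu,\mu')\}$ the two switching times agree, and so do the two indices, by Lemma 3.2 (2). Off this event, no switch occurs by time $\mathsf d(\mu,\mu')$. So (2.6) holds too, and $\beta^*\in\mathfrak B_\kappa^{o,t}$.

At time $\rho^\mu$, the payoff process under $\beta^*$ equals $\xi_{j^\mu}(\mu,\rho^\mu)\le S(\mu,\rho^\mu)+\varepsilon$. Proposition 3.1 (1), (2.4) and (2.5) now give
$$W^o(t,x)\le\operatorname*{ess\,sup}_\mu Y_t^\mu\big(\rho^\mu,S(\mu,\rho^\mu)\big)+c\varepsilon. \tag{4.6}$$

By (4.5), $S(\mu,\tau_\mu)\le W^o(\tau_\mu,X^\mu_{\tau_\mu})+\varepsilon$. So (4.4) is already proved when $\{\tau_\mu\}$ is non-anticipative, for instance when it is a deterministic time. Steps b) and c) remove this restriction.

**b) Delaying to the next tick.** Define the clock and its ticks by
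$$Q^\mu_s=\int_t^s\Big(1+\sup_{[t,r]}|X^\mu|\Big)^2(1+[\mu_r]^2)\,dr,\qquad\theta_n^\mu=\inf\{s\ge t:Q^\mu_s\ge n\varepsilon^2\}\wedge T,\quad n\ge0.$$
The clock is finite, continuous and strictly increasing. Hence a.s. $\theta_n^\mu=T$ for large $n$. By (4.2), for each $n$ the family $\{\theta_n^\mu\}$ is non-anticipative.

Let $\mathcal T^\mu$ be the set of stopping times with values in $\{\theta^\mu_0,\theta^\mu_1,\dots\}$, and put
$$R(\mu,\theta)=\operatorname*{ess\,inf}_{\rho\in\mathcal T^\mu,\ \rho\ge\theta}Y_\theta^\mu\big(\rho,S(\mu,\rho)\big).$$
We claim that, for $\tau=\tau_\mu$,
$$R(\mu,t)\le Y_t^\mu\big(\tau,W^o(\tau,X_\tau^\mu)\big)+c\varepsilon. \tag{4.7}$$

Let $\rho\in\mathcal T^\mu$ be the first tick at or after $\tau$. Then $Q_\rho^\mu-Q^\mu_\tau\le\varepsilon^2$. For $j=(s,y)$, choose $\mu^n=\mu\oplus_\rho m^n$ with $\xi_j(\mu^n,\rho)\uparrow\xi_j^*(\mu,\rho)$. By (2.4), (4.2) and Lemma 2.1 (3),
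$$Y_\tau^\mu\big(\rho,\xi_j(\mu^n,\rho)\big)=Y_\tau^{t,x,\mu^n,\,\beta\langle\mu^n\rangle\oplus_\rho\beta_j\langle\mu^n\rangle}\le\xi_j(\mu^n,\tau)+c\varepsilon.$$
Use (4.5) and let $n\to\infty$. Since $S\le\xi_j^*$, we obtain
$$Y_\tau^\mu\big(\rho,S(\mu,\rho)\big)\le W^o(s,y)+c|X_s^\mu-y|+c\varepsilon\quad\text{on }\{\tau=s\}.$$
Let $y\to X_s^\mu$. Then (2.4) and (2.5) give (4.7).

**c) Choosing the tick without anticipation.** The family $R$ is local. Indeed, suppose that $\theta=\theta'$ and $\mathsf d(\mu,\mu')=T$ on $A\in\mathcal F_\theta$. A time $\rho$ allowed in $R(\mu,\theta)$, once changed to $T$ off $A$, is allowed in $R(\mu',\theta')$ and gives the same value on $A$. The roles of the two pairs can be exchanged.

Fix $\mu$ and write $\theta_n=\theta_n^\mu$. A time $\rho\in\mathcal T^\mu$ with $\rho\ge\theta_n$ either equals $\theta_n$ or is at least $\theta_{n+1}$. Locality of solutions, (2.4) and monotonicity therefore give
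$$R(\mu,\theta_n)\ge S(\mu,\theta_n)\wedge Y^\mu_{\theta_n}\big(\theta_{n+1},R(\mu,\theta_{n+1})\big).$$
Apply this to the controls that Lemma 3.2 (1) provides for $R^*(\mu,\theta_{n+1})$. They share with $\mu$ the ticks up to $\theta_{n+1}$, the operator $Y^\mu_{\theta_n}(\theta_{n+1},\cdot)$, and the values of $S$ and $R^*$ at $\theta_n$. In the limit,
$$R^*(\mu,\theta_n)\ge S(\mu,\theta_n)\wedge Y^\mu_{\theta_n}\big(\theta_{n+1},R^*(\mu,\theta_{n+1})\big). \tag{4.8}$$

Set
$$N=\min\{n:R^*(\mu,\theta_n)\ge S(\mu,\theta_n)\},\qquad\rho^\mu=\theta_N.$$
The index $N$ is finite, because $R=S$ at time $T$. By Lemma 3.2 (2), the family $\{\rho^\mu\}$ is non-anticipative.

On $\{N>n\}$, the left side of (4.8) is smaller than the first term on the right, so it dominates the second. Induction with (2.4) gives
$$R^*(\mu,t)\ge Y_t^\mu\big(\theta_{N\wedge n},R^*(\mu,\theta_{N\wedge n})\big).$$
Put $\Delta=\sup_r(\overline l-\underline l)(r,X^\mu_r)$. By the definition of $N$,
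$$Y^\mu_{\theta_{N\wedge n}}\big(\rho^\mu,S(\mu,\rho^\mu)\big)\le R^*(\mu,\theta_{N\wedge n})+\mathbf 1_{\{N>n\}}\Delta.$$
Apply (2.4) and (2.5), and let $n\to\infty$:
$$Y_t^\mu\big(\rho^\mu,S(\mu,\rho^\mu)\big)\le R^*(\mu,t)=\operatorname*{ess\,sup}_{\mu'}R(\mu',t).$$
Combine this with (4.6) and (4.7), and let $\varepsilon\to0$. This proves (4.4).

**d) Removing the origin.** We show that $W^o(t,x)=W_1(t,x)$ whenever $o\le t$. At $t=T$ both equal $h(x)$, so let $t<T$.

Choose $s_n\in\mathbb Q_{t,T}$, strictly decreasing to $t$, such that $W^t(s_n,x)$ converges. Its limit $\ell$ lies in $[\underline l(t,x),\overline l(t,x)]$. By Proposition 3.1 (1), $W^o(s_n,x)\to\ell$ for every $o\le t$.

Let $\beta\in\mathfrak B_\kappa^{o,t}$ guarantee $W^o(t,x)+\varepsilon$. For each $\mu$ we have $W^o(s_n,X^\mu_{s_n})\to\ell$ in $L^2$. The constant $\ell$ solves (1.3) on $[t,s_n]$ with zero generator and the constant obstacles $\underline l(t,x),\overline l(t,x)$. Proposition 1.1, with $(\hat Y,\hat Z)=(\ell,0)$, therefore gives
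$$Y_t^\mu\big(s_n,W^o(s_n,X^\mu_{s_n})\big)\to\ell\quad\text{in }L^q.$$

Let $\tau_\mu=s_n$ for the first $n$ at which this variable is within $\varepsilon$ of $\ell$. Such an $n$ exists a.s. The time $\tau_\mu$ is $\mathcal F_t$-measurable and exceeds $t$, so it is a stopping time. By locality of solutions, (4.3) and (4.4) yield
$$\ell-2\varepsilon\le W^o(t,x)\le\ell+\varepsilon.$$
Hence $W^o(t,x)=\ell$ for every $o\le t$, and this common value is $W^t(t,x)=W_1(t,x)$.

Finally, take $o=t$ in (4.3) and (4.4). We may now replace $W^t(s,\cdot)$ by $W_1(s,\cdot)$ for all $s\ge t$. For every $\beta\in\mathfrak B_\kappa^t$ this gives
$$W_1(t,x)\le\sup_\mu Y_t^\mu\big(\tau_{\mu,\beta},W_1(\tau_{\mu,\beta},X^\mu_{\tau_{\mu,\beta}})\big)\le\sup_\mu Y_t^\mu.$$
Take the infimum over $\beta$. ∎

### 4.4 The Counterexamples

Both examples are matching games, in the spirit of Buckdahn's example reported in [17].

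**Proof of Proposition 2.1.** Take $T=q=2$, $k=d=1$, real controls with base points $0$, and
$$b=u\,\mathbf 1_{\{r<1\}},\quad\sigma=0,\quad f=(|x-v|\wedge2)\,\mathbf 1_{\{r\ge1\}},\quad h=0,\quad\underline l=-1,\quad\overline l=3.$$
The standing assumptions hold. So does $(\mathbf V_{1/2})$, because $h,\underline l,\overline l$ are constant, $b,\sigma$ do not depend on $v$, and $f$ is Lipschitz in $v$.

The obstacles are never reached, and for $t\le1$ the payoff is
$$E\int_1^2\big(|X_1-\nu_r|\wedge2\big)\,dr.$$
Player I chooses $X_1$, and player II then tries to match it. We start from $(0,0)$ and take $\tau_{\mu,\beta}\equiv1$.

(1) Let $\mathbb U=\mathbb U_0=\mathbb V=\mathbb V_0=[-1,1]$. For $|x|\le1$, the constant strategy $x$ gives $w_1(1,x)=\widehat w_1(1,x)=0$. Since $|X_1|\le1$ and $f=0$ before time $1$, the right side of (1.2) is $0$ for both classes.

Now let $\beta\in\mathfrak B^0$ and $\mu^\pm=\pm\mathbf 1_{[0,1)}$. These controls give $X_1=\pm1$. On $[1,2]$ they receive the same response, $\nu_r=\beta(r,\cdot,0)$. Since $|1-\nu_r|+|1+\nu_r|=2$, the two payoffs sum to $2$. Hence $\widehat w_1(0,0)\ge w_1(0,0)\ge1$.

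(2) Let $\mathbb U=\mathbb U_0=\mathbb V=\mathbb V_0=\mathbb R$. All constant strategies are admissible, so the right side of (1.2) is again $0$.

Against $\mu^n=n\mathbf 1_{[0,1)}$, a given strategy responds with $|\nu_r|\le\Psi_r$ on $[1,2]$. Its payoff is at least $E\int_1^2\big((n-\Psi_r)^+\wedge2\big)dr$, which tends to $2$. So the value at $(0,0)$ is $2$. ∎

**Remark 4.1.** In example (1), the same two controls and the constant strategy $x$ show that $w_1(t,x)=\widehat w_1(t,x)=1-t$ for $|x|<t<1$. In this region the obstacles are inactive and the Hamiltonian $\overline H_1$ of [2] is $|\partial_xw|$, while $-\partial_tw_1-|\partial_xw_1|=1>0$. So the subsolution assertion in [2, Theorem 3.1 (1)] also fails. Both examples need two players, and they do not affect the one-player results of [2, Section 5].
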